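# Spectral Gaps Are Communities: Sharp Bounds and Fast Detection with Rational Filters for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster of small Laplacian eigenvalues followed by a gap is routinely read as evidence of communities, and the rational filters of CayleyNets were designed to isolate such a cluster. Existing justifications either assume that the communities exist or lose factors that grow with their number $k$. We prove that $\lambda_{k+1}\ge C\lambda_k$, for a universal constant $C$, forces exactly $k$ disjoint communities. Each has conductance $O(\lambda_k/\sqrt{\lambda_{k+1}})$ and induces a subgraph with spectral gap $\Omega(\lambda_{k+1})$. Their indicators span the low frequency band up to an error $O(\sqrt{\lambda_k/\lambda_{k+1}})$ in operator norm. These bounds are optimal, and a converse holds. Alternating rational filters with pointwise nonlinearities finds all the communities in nearly linear time, whatever their number and sizes. We also show that $2$ is the exact ratio above which a gap forces $\Omega(k)$ disjoint sets with escape rate $O(\lambda_k)$.

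## 1 Introduction

Social, citation and biological networks tend to split into groups of vertices that interact mostly among themselves. Spectral methods look for these groups at the bottom of the spectrum of the graph Laplacian. The usual rule, known as the *eigengap heuristic* [10], declares $k$ communities when $\lambda_1,\dots,\lambda_k$ are small compared with $\lambda_{k+1}$.

The same rule motivates CayleyNets [8]. Levie, Monti, Bresson and Bronstein regard a cluster of low frequencies as the signature of community structure. They build rational filters whose *spectral zoom* magnifies this cluster, and observe on a graph with 15 communities that the trained filters focus on it. Since the zoom rescales frequencies, such a filter sees the gap only through the ratio $\lambda_{k+1}/\lambda_k$. We ask whether this ratio alone guarantees communities, however many there are, and whether filtering can find them.

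### 1.1 Related work

Let $\rho(k)$ be the smallest $\rho$ for which there are $k$ disjoint sets of conductance at most $\rho$. Lee, Oveis Gharan and Trevisan [7] proved $\rho(k)=O(k^2\sqrt{\lambda_k})$. Without a gap assumption, a loss of $\sqrt{\log k}$ is unavoidable [7, 9]. The closest result to ours is the gap theorem of [7]: if $\lambda_{4k}\ge C(\log k)^2\lambda_{2k}$, then $\rho(k)=O(\sqrt{\lambda_{2k}})$. It allows the gap to be spread over many eigenvalues, but needs a growing ratio and yields only a fraction of the sets.

Kwok et al. [6] proved $\rho(k)\le \mathrm{poly}(k)\,\lambda_k/\sqrt{\lambda_{k+1}}$. Oveis Gharan and Trevisan [14] obtained sets that are also well connected inside, assuming $\lambda_{k+1}\ge\mathrm{poly}(k)\sqrt{\lambda_k}$. Earlier, Davies [2] derived metastable sets from a gap, with errors depending on $k$. Partitions defined by Dirichlet and Neumann eigenvalues are studied in [4].

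Analyses of spectral clustering start from the stronger assumption that sets of conductance $\rho\ll\lambda_{k+1}$ exist. The nearly linear time algorithm of [15] needs $\lambda_{k+1}/\rho$ to exceed a power of $k$. Macgregor and Sun [11] allow a constant ratio for almost balanced clusters and bound the total misclassified volume. Sinop [16] rounds in polynomial time, with no loss in $k$, any subspace already known to be close to a span of indicators.

We use several earlier ideas. Kun [5] improved almost invariant sets by smoothing and thresholding, and local search over disjoint sets appears in [14]. Our iterations are forms of threshold dynamics [12], one of which we analyze like the decoder of an expander code [17]. Internal connectivity is proved by the Lyapunov function method [1]. Filtered noise was used for clustering in [19], and Laplacian solvers were used to apply rational functions in [13].

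### 1.2 Main contribution

We show that a large ratio $\lambda_{k+1}/\lambda_k$ is equivalent to the presence of $k$ communities, with constants independent of $k$, of the graph and of the community sizes (Theorem 3). We then compute these communities in nearly linear time (Theorem 8). Under the assumption of [11, 15], with a constant ratio, this recovers *every* cluster with relative error $O(\rho/\lambda_{k+1})$. Finally, we locate the ratio at which bounds independent of $k$ first become possible (Theorem 10). The universal constant in the first two results is very large, and we have not optimized it.

### 1.3 Notation

Vertices $x\in V$ carry masses $\mu_x>0$, and $|S|=\sum_{x\in S}\mu_x$ is the *volume* of $S$. Signals are real, with $\langle f,g\rangle=\sum_x\mu_xf_xg_x$. We write $\|f\|_S=\|1_Sf\|$ and $f_+=\max(f,0)$. Unmarked norms of operators are operator norms.

A *family* $\mathcal A=(A_1,\dots,A_m)$ consists of disjoint nonempty sets. The orthogonal projection $M_{\mathcal A}$ replaces a signal by its mean on each $A_i$ and by zero elsewhere. All proofs are deferred to the appendices.

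## 2 Spectral techniques for community detection

### 2.1 Spectral graph theory

Consider a graph with $n$ vertices, edge set $E$ and symmetric weights $w_{xy}\ge0$ such that $\sum_{y\ne x}w_{xy}\le\mu_x$. Its Laplacian and energy are

$$(\Delta f)_x=\frac1{\mu_x}\sum_yw_{xy}(f_x-f_y),\qquad \mathcal E(f)=\langle f,\Delta f\rangle=\sum_{\{x,y\}}w_{xy}(f_x-f_y)^2 .$$

Taking $\mu$ to be the degree gives the normalized Laplacian, up to conjugation. Constant $\mu$ gives a rescaled unnormalized Laplacian.

The eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$. Throughout, $k<n$ satisfies $\lambda_k<\lambda_{k+1}$, and $\Pi$ is the projection on the first $k$ eigenvectors. We use the following standard facts.

- **(F1)** If $\varphi$ is $L$-Lipschitz, then $\mathcal E(\varphi(f))\le L^2\mathcal E(f)$.
- **(F2)** If the $f_i$ have disjoint supports, then $\mathcal E(\sum f_i)\le2\sum\mathcal E(f_i)$.
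- **(F3)** $\|f-\Pi f\|^2\le\mathcal E(f)/\lambda_{k+1}$.
- **(F4)** Orthogonal projections of equal rank satisfy $\|\Pi_1-\Pi_2\|=\|(I-\Pi_1)\Pi_2\|$.
- **(F5)** $\|1_ZM_{\mathcal A}\|^2=\max_j|Z\cap A_j|/|A_j|$, where $1_Z$ acts by multiplication.
- **(F6)** (Cheeger rounding.) The support of a nonzero $g\ge0$ contains a nonempty set $S$ with $\mathcal E(1_S)/|S|\le\sqrt{2\mathcal E(g)}/\|g\|$.

### 2.2 Communities

Three quantities describe a set $S$.

- Its *conductance* is $\phi(S)=\mathcal E(1_S)/|S|$.
- Its *escape rate* $\mathrm{esc}(S)$ is the minimum of $\mathcal E(f)/\|f\|^2$ over nonzero $f$ supported in $S$. This is the first eigenvalue of the principal submatrix $\Delta_S$.
- Its *internal gap* $\mathrm{gap}(S)$ is the second Laplacian eigenvalue of the induced subgraph, with the masses $\mu$ retained. It is infinite for a singleton.

**Definition 1.** A family $S_1,\dots,S_k$ with remainder $R=V\setminus\bigcup S_i$ is an *$(\alpha,\beta)$-community structure* if $\mathrm{esc}(S_i)\le\alpha$ and $\mathrm{gap}(S_i)\ge\beta$ for every $i$, and

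$$\|f\|_R^2\le\|f\|_{V\setminus R}^2+\mathcal E(f)/\beta\quad\text{for all } f. \tag{1}$$

When $\alpha\ll\beta$, each set relaxes internally much faster than it leaks. Condition (1) says that no slowly varying signal concentrates on the remainder. Such a structure produces a gap, and a family is essentially determined by the span of its indicators.

**Proposition 2.**

(a) An $(\alpha,\beta)$-community structure with $k$ sets implies $\lambda_k\le2\alpha$ and $\lambda_{k+1}\ge\beta/3$.

(b) If two families of $k$ sets satisfy $\|M_{\mathcal S}-M_{\mathcal T}\|\le\delta<1/\sqrt2$, then after relabelling $|S_i\triangle T_i|\le2\delta^2|T_i|$ for every $i$.

The difficulty is to reverse (a). A rounding error that is small on average can still destroy individual communities. If sets are extracted one at a time, each step can damage the previous ones. We therefore need a way to repair all the sets simultaneously.

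## 3 Communities from rational filters

**Theorem 3.** There is a universal constant $C$ with the following property. If $\lambda_{k+1}\ge C\lambda_k$, then the graph has a $(C\lambda_k,\lambda_{k+1}/C)$-community structure $\mathcal S=(S_1,\dots,S_k)$ such that

$$\max_i\phi(S_i)\le C\frac{\lambda_k}{\sqrt{\lambda_{k+1}}},\qquad \|\Pi-M_{\mathcal S}\|^2\le C\frac{\lambda_k}{\lambda_{k+1}},\qquad |R|\le C\frac{\lambda_k}{\lambda_{k+1}}|V| .$$

With Proposition 2, this shows that $\lambda_{k+1}/\lambda_k$ and the best achievable $\beta/\alpha$ agree up to universal factors as soon as either is large. The following subsections describe the construction.

### 3.1 Spectral zoom

Let $\eta>0$ be small, and let $b$ satisfy

$$0<b\le\lambda_{k+1},\qquad \varepsilon:=\lambda_k/b\le\eta^2. \tag{2}$$

In the lemmas and their proofs, $o(1)$ denotes a quantity bounded by a function of $\eta$ alone that tends to zero with $\eta$. Constants in $O(\cdot)$ are absolute. At the end, $\eta$ is fixed to be a sufficiently small universal constant.

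Choose the zoom $h=1/(\eta b)$ and define

$$P=(I+h\Delta)^{-1},\qquad P_\Omega=(I+h\Delta_\Omega)^{-1}\quad(\Omega\subseteq V).$$

The first $k$ eigenvalues of $P$ lie in $[1-\eta,1]$ and the others in $[0,\eta]$, so $\|P-\Pi\|\le\eta$. By the maximum principle, $P$ and $P_\Omega$ have nonnegative entries, $P1=1$ and $P_\Omega1\le1$.

Hence $I-P$ is itself a Laplacian, that of the *filtered graph* with weights $\mu_xP_{xy}$. We denote its energy by $\mathcal Q$ and its conductance by $q$. The zoom has turned a multiplicative gap into an additive one while keeping the weights nonnegative.

These operators are well approximated by low-order Cayley filters in the sense of [8]. A Cayley polynomial of order $r$ is a real trigonometric polynomial of degree $r$ in $\vartheta=2\arctan(h\lambda)$. For $\lambda\ge0$,

$$\frac1{1+h\lambda}=\frac{1+\cos\vartheta+\sin\vartheta}{4}\sum_{j\ge0}\Big(\frac{1-\sin\vartheta}{2}\Big)^j .$$

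Truncating the sum gives a Cayley filter of order $r$ within $2^{-r}$ of $P$, on every graph.

### 3.2 Analytic properties

The first lemma is where the dependence on $k$ disappears.

**Lemma 4.** There is a family $\mathcal A$ of $k$ sets with $q(A_i)\le\sqrt{32\eta}$. Any family $\mathcal A$ of $k$ sets with $\max_iq(A_i)=o(1)$ satisfies $\|\Pi-M_{\mathcal A}\|=o(1)$.

The proof alternates two steps. The first uses the Borsuk–Ulam theorem to add one set, causing bounded damage to the others. The second filters and thresholds all the indicators, which restores the original quality. The thresholded sets stay disjoint because the filtered indicators sum to at most one.

To obtain sharp bounds we pass to fixed points of a layer consisting of a filter and the activation

$$\chi(s)=\min\{1,\,12(s-2/3)_+\}.$$

**Lemma 5.** Let $K$ be a self-adjoint operator on signals on a subset of $V$, with nonnegative entries and $K1\le1$. Suppose that $\|K-M_{\mathcal A}\|\le\delta\le1/2000$ for a family $\mathcal A$. Then the iteration $f_i\leftarrow\chi(Kf_i)$, started at $f_i=1_{A_i}$, converges geometrically with ratio $1/2$. The limits have disjoint supports and satisfy $\|f_i\|^2\le2|A_i|$. Moreover, $|Kf_i-1_{A_i}|\le1/10$ outside a set of volume at most $1600\delta^2|A_i|$.

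Applying this to $P$ and the sets of Lemma 4 gives fixed points whose supports $\mathcal W=(W_1,\dots,W_k)$ we call *cores*. A set is *compatible* if each core is contained in it or disjoint from it.

**Lemma 6.**

(a) Both $\Pi$ and $P$ are within $o(1)$ of $M_{\mathcal W}$, and $P1_{W_i}>2/3$ on $W_i$.

(b) Let $\Omega$ be compatible and contain $r$ cores. Then $\Delta_\Omega$ has $r$ eigenvalues of size $O(\lambda_k)$, and the others are at least $b/2$. Let $\Pi_\Omega$ project on its first $r$ eigenvectors. Both $\Pi_\Omega$ and $P_\Omega$ are within $o(1)$ of the restriction of $M_{\mathcal W}$ to signals on $\Omega$.

### 3.3 Localization

Each community is now cut out of a set containing a single core. Signals on such a set are extended by zero.

**Lemma 7.** Let $\Omega$ be compatible and contain exactly one core $W$.

(a) Let $A\subseteq\Omega$ satisfy $|A\triangle W|=o(|W|)$. Lemma 5 applies to $P_\Omega$ and $A$. If $f$ is the limit, then $u=P_\Omega f$ satisfies

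$$\begin{gathered}u\le1.1,\qquad \mathcal E(u)=O(\lambda_k|W|),\qquad |h\Delta u+u-\chi(u)|\le0.1\ \text{ on }\Omega,\\ |u-1_W|<0.2\ \text{ outside a set of volume } o(|W|).\end{gathered}\tag{3}$$

(b) Let $u$ be any signal supported in $\Omega$ that satisfies (3). Among the sets $\{u>t\}$ with $t\in[0.4,0.5]$, let $S$ minimize $\mathcal E(1_S)$. Then

$$\phi(S)=O(\lambda_k/\sqrt b),\qquad \mathrm{gap}(S)\ge\eta b/13 .$$

Some $g$ supported in $S$ satisfies $\mathcal E(g)=O(\lambda_k|S|)$ and $\|g-1_S\|^2=O(\varepsilon|S|)$.

### 3.4 Complexity

Using one channel per community would cost a factor $k$. We avoid this by separating the cores with random bits, which threshold dynamics makes constant on each core.

For a partition $\mathcal P$ of $V$, let $P_{\mathcal P}$ be the direct sum of the $P_\Omega$ over its parts. Let $\Pi_{\mathcal P}$ be the spectral projection of $P_{\mathcal P}$ for eigenvalues above $1/2$. If the parts are compatible, this is the direct sum of the $\Pi_\Omega$. Given $b$, start from $\mathcal P=\{V\}$ and let $N$ be a large multiple of $\log n$.

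1. Repeat $N$ times:
   - Draw white Gaussian noise $g$ and set $X=\{\Pi_{\mathcal P}g>0\}$.
   - Replace $X$ by $\{P1_X>t\}$, $N$ times in succession, each time with a fresh uniform $t\in[0.4,0.6]$.
   - Split every part of $\mathcal P$ along $X$.
2. Compute $y=\Pi_{\mathcal P}1$ and discard the parts with $\|y\|_\Omega<1/4$. In each remaining part, choose the superlevel set $A$ of $y$ that maximizes $\langle y,1_A\rangle/\sqrt{|A|}$.
3. Starting from the indicator of the union of these sets, apply $f\leftarrow\chi(P_{\mathcal P}f)$ $N$ times. In each remaining part, output the level set of $u=P_{\mathcal P}f$ prescribed by Lemma 7(b).

**Theorem 8.** Suppose that the masses and nonzero weights lie in $[1,n^{O(1)}]$, and that $\lambda_{k+1}\ge C\lambda_k$ for a sufficiently large universal $C$. Given the graph and $k$, a family satisfying Theorem 3 can be computed with probability at least $1-1/n$ in time $(n+|E|)\log^{O(1)}n$. The computation solves $O(\log^3n)$ diagonally dominant linear systems.

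The value of $k$ is used only to select the zoom.

**Corollary 9.** Under the same assumption on the weights, let $T_1,\dots,T_k$ be any family with $\phi(T_i)\le\rho\le\lambda_{k+1}/C'$, where $C'$ is a large universal constant. With probability at least $1-1/n$, the output can be labelled so that

$$|S_i\triangle T_i|=O(\rho/\lambda_{k+1})\,|T_i|\quad\text{for every } i .$$

### 3.5 Large vs moderate gaps

A weaker conclusion, with explicit constants, holds for every ratio above $2$.

**Theorem 10.** Suppose that $\sigma=1-2\lambda_k/\lambda_{k+1}>0$. Then there are at least $\sigma^4k/64$ disjoint sets with escape rate at most $144\lambda_k/\sigma^2$. Each contains a set of conductance at most $17\sqrt{\lambda_k}/\sigma$.

## 4 Results on model graphs

By Proposition 2(a), the parameters $\alpha$ and $\beta$ in Theorem 3 are optimal up to constants on every graph. Three examples address the other features of our results.

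### 4.1 Path

Take a long path with $\ell$ unit edges, interior masses $2$ and endpoint masses $L\gg\ell$. Then $\lambda_2\asymp1/(L\ell)$ and $\lambda_3\asymp\ell^{-2}$. Every nonempty proper subset has conductance $\Omega(1/L)=\Omega(\lambda_2/\sqrt{\lambda_3})$.

The second eigenvector is nearly linear along the path, whereas for two sets a signal in the range of $M_{\mathcal S}$ takes at most three values. Hence $\|\Pi-M_{\mathcal S}\|^2=\Omega(\ell/L)=\Omega(\lambda_2/\lambda_3)$. The conductance and projection bounds are therefore optimal.

### 4.2 Hub

The remainder cannot be dispensed with; related examples appear in [9, 14]. Join $k\ge2$ leaves of mass $1$ to a hub of mass $ks$ by edges of weight $s<1$. Then $\lambda_k=s$ and $\lambda_{k+1}=1+s$. In a partition of all vertices into $k$ parts, the hub shares its part with at most one leaf. That part has conductance at least $(k-1)s/(ks+1)$, which tends to $1$ as $k$ grows.

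### 4.3 Hypercube

For the normalized Laplacian of $\{0,1\}^d$, $d\ge2$, and $k=d+1$, we have $\lambda_{k+1}=2\lambda_k$. The logarithmic Sobolev inequality [3] gives $\mathrm{esc}(S)\ge\frac12\lambda_k\ln(|V|/|S|)$. Only a bounded number of disjoint sets can thus have escape rate $O(\lambda_k)$. The threshold $2$ in Theorem 10 is exact.

## 5 Conclusion

A universal eigenvalue ratio certifies exactly $k$ communities, with optimal bounds on their external and internal connectivity. Rational filters supply both the proof and a nearly linear time algorithm, because they can isolate the low band at any scale while remaining averaging operators. We have not determined whether $k$ disjoint sets with escape rate $O(\lambda_k)$, rather than a constant fraction of $k$, exist for every fixed ratio above $2$.

## Appendix A. Proof of Proposition 2

(a) By (F2), the Rayleigh quotient is at most $2\alpha$ on the span of the $k$ minimizers defining $\mathrm{esc}(S_i)$. If $f$ has mean zero on every $S_i$, then $\|f\|^2_{V\setminus R}\le\mathcal E(f)/\beta$, and (1) gives $\|f\|^2\le3\mathcal E(f)/\beta$. Both claims follow from the min-max principle.

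(b) Put $p_{ij}=|T_i\cap S_j|/|S_j|$, and let $U_i$ be the union of the $S_j$ with $p_{ij}>1/2$. With $R$ the remainder of $\mathcal S$,

$$\delta^2|T_i|\ge\|1_{T_i}-M_{\mathcal S}1_{T_i}\|^2=|T_i\cap R|+\sum_jp_{ij}(1-p_{ij})|S_j|\ge\tfrac12|T_i\triangle U_i| .$$

So each $U_i$ is nonempty. No $S_j$ lies in two of them, hence each $U_i$ is a single $S_j$. ∎

## Appendix B. Proof of Lemma 4

Put $\tau=\sqrt{32\eta}$ and assume $\tau\le1/80$. We work in the filtered graph, where (F1)–(F6) also hold. Write $Q(S)=\mathcal Q(1_S)$, and let $F(X,Y)=\langle1_X,P1_Y\rangle$ be the weight between disjoint sets. Moving a vertex across a cut changes its weight by at most the mass of that vertex, so

$$|Q(S)-Q(S')|\le|S\triangle S'|. \tag{4}$$

**Repair.** *A family of $m$ sets with $q\le1/4$ yields a family of $m$ sets with $q\le\tau$.*

Let $g_i=(P1_{A_i}-1/2)_+$. The supports are disjoint, since $\sum_iP1_{A_i}\le1$. We have $\langle g_i,1_{A_i}\rangle\ge(1-q(A_i)-1/2)|A_i|\ge|A_i|/4$, and so $\|g_i\|^2\ge|A_i|/16$.

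Every eigenvalue $p$ of $P$ satisfies $p^2(1-p)\le\eta$. Hence $\mathcal Q(g_i)\le\mathcal Q(P1_{A_i})\le\eta|A_i|$. Now apply (F6) to each $g_i$.

**Growth.** *A family of $m<k$ sets with $q\le\tau$ yields a family of $m+1$ sets with $q\le1/4$.*

The $\mu$-medians of a signal on $A_i$ form an interval, whose midpoint is an odd continuous function of the signal. These $m$ functions map the unit sphere of the range of $\Pi$, which has dimension $k-1\ge m$, to $\mathbb R^m$. By the Borsuk–Ulam theorem they vanish simultaneously at some $f$.

Since $\mathcal Q(f_+)+\mathcal Q((-f)_+)\le\mathcal Q(f)\le\eta\|f\|^2$, we may change the sign of $f$ so that $f_+\neq0$ and $\mathcal Q(f_+)\le\eta\|f_+\|^2$. By (F6) there is a nonempty $T\subseteq\{f>0\}$ with $q(T)\le\tau$. As zero is a median on each $A_i$, the sets $T_i=T\cap A_i$ satisfy $|T_i|\le|A_i|/2$. Call $i$ *heavy* if $|T_i|\ge|A_i|/10$.

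Suppose that some heavy $i$ has $F(T_i,A_i\setminus T)\le10\tau|T_i|$. Each of $T_i$ and $A_i\setminus T$ has volume at least $|T_i|$ and cut weight at most

$$10\tau|T_i|+Q(A_i)\le20\tau|T_i|\le|T_i|/4 .$$

Splitting $A_i$ into these two sets gives the required family.

Otherwise,

$$10\tau\sum_{i\text{ heavy}}|T_i|\le\sum_iF(T_i,A_i\setminus T)\le Q(T)\le\tau|T| .$$

Keep the heavy $A_i$, replace each other $A_i$ by $A_i\setminus T$, and add the set $T\setminus\bigcup_{i\text{ heavy}}A_i$. These $m+1$ sets are disjoint. Each arises from a set with $q\le\tau$ by deleting at most a tenth of its volume. By (4), each has $q\le(\tau+0.1)/0.9\le1/4$.

Alternating growth and repair, starting from the empty family, proves the first assertion.

For the second, (F2) and (F3) in the filtered graph give

$$\|f-\Pi f\|^2\le\frac{2\max_iq(A_i)}{1-\eta}\|f\|^2$$

on the range of $M_{\mathcal A}$. Conclude with (F4). ∎

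## Appendix C. Proof of Lemma 5

Let $\mathcal F$ be the closed set of tuples $(f_i)$ with

$$f_i\ge0,\qquad \sum_if_i\le1,\qquad \|f_i-1_{A_i}\|\le\tfrac1{20}\sqrt{|A_i|} .$$

For such a tuple, $\|f_i\|^2\le2|A_i|$. The mean of $f_i$ on $A_i$ is at least $19/20$. Its mean on any other $A_j$ is at most $1/20$, because $f_i\le1-f_j$. Thus $|M_{\mathcal A}f_i-1_{A_i}|\le1/20$ everywhere.

Also $\|Kf_i-M_{\mathcal A}f_i\|\le2\delta\sqrt{|A_i|}$. By Chebyshev's inequality, the set $B_i=\{|Kf_i-1_{A_i}|>1/10\}$ has volume at most $1600\delta^2|A_i|$. Since $\sum_iKf_i\le1$, we have $B_i\cap A_j\subseteq B_j$. Therefore

$$|B_i\cap A_j|\le1600\delta^2|A_j|\quad\text{for all } i,j. \tag{5}$$

At each vertex at most one $Kf_i$ exceeds $2/3$, so the signals $\chi(Kf_i)$ have disjoint supports. Moreover, $\chi(Kf_i)=1_{A_i}$ outside $B_i$, whence $\|\chi(Kf_i)-1_{A_i}\|\le\sqrt{|A_i|}/50$. The iteration thus maps $\mathcal F$ into itself.

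Let $(f_i')$ be a second tuple in $\mathcal F$ and put $Z=B_i\cup B_i'$. By (5) and (F5), $\|1_ZK\|\le(\sqrt{3200}+1)\delta\le58\delta$. The two images agree outside $Z$, so

$$\|\chi(Kf_i)-\chi(Kf_i')\|\le12\|1_ZK(f_i-f_i')\|\le\tfrac12\|f_i-f_i'\| .$$

The contraction principle completes the proof. ∎

## Appendix D. Proof of Lemma 6

We first bound the energy of a fixed point. Suppose that $\Delta_\Omega$ has no eigenvalue in $(a,b/2)$, and that $u=P_\Omega f$ and $f=\chi(u)$. An eigenvector expansion and (F1) give

$$\mathcal E(u)\le a\|f\|^2+4\eta^2\mathcal E(f),\qquad \mathcal E(f)\le144\,\mathcal E(u).$$

For small $\eta$, it follows that

$$\mathcal E(u)+\mathcal E(f)=O(a\|f\|^2). \tag{6}$$

(a) The family of Lemma 4 satisfies $\|P-M_{\mathcal A}\|=o(1)$, so Lemma 5 applies. Its fixed points $f_i$ have supports $W_i=\{Pf_i>2/3\}$, and $|W_i\triangle A_i|=o(|A_i|)$. By (4), $q(W_i)=o(1)$, and Lemma 4 gives the norm bounds. On $W_i$ we have $P1_{W_i}\ge Pf_i>2/3$.

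Combining (a) with (F3) gives an implication that we use repeatedly:

$$\|M_{\mathcal W}g\|=o(\|g\|)\quad\Longrightarrow\quad\mathcal E(g)\ge\tfrac b2\|g\|^2. \tag{7}$$

(b) By (6) for the whole graph, $\mathcal E(f_i)=O(\lambda_k\|f_i\|^2)$. By (F2), the $r$ fixed points supported in $\Omega$ show that $\Delta_\Omega$ has $r$ eigenvalues of size $O(\lambda_k)$.

For signals on $\Omega$, the condition $M_{\mathcal W}g=0$ has codimension $r$. By (7), the remaining eigenvalues are at least $b/2$. In particular $\|P_\Omega-\Pi_\Omega\|=O(\eta)$.

If $g$ lies in the range of $\Pi_\Omega$, then $\|g-\Pi g\|^2=O(\varepsilon\|g\|^2)$ by (F3). Hence $\|g-M_{\mathcal W}g\|=o(\|g\|)$, and (F4) finishes the proof. ∎

## Appendix E. Proof of Lemma 7

(a) By Lemma 6(b), $P_\Omega$ is within $o(1)$ of the projection on $1_W$, and so of the projection on $1_A$. The limit satisfies $0\le u\le1$ and $h\Delta u+u=f=\chi(u)$ on $\Omega$. The energy bound is (6). By Lemma 5, $|u-1_W|\le0.1$ outside a set of volume $o(|W|)$.

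(b) The last condition in (3) gives $|S\triangle W|=o(|W|)$.

**The transition zone.** Let $Z=\{0.3<u<0.7\}$. Choose a $10$-Lipschitz function $\zeta$ that equals $1$ on $[0.3,0.7]$ and vanishes outside $(0.2,0.8)$. The support of $\zeta(u)$ has volume $o(|W|)$ and meets no core other than $W$. By (F5), the implication (7) applies to $\zeta(u)$. Thus

$$|Z|\le\|\zeta(u)\|^2\le200\,\mathcal E(u)/b=O(\varepsilon|W|).$$

Write $S=\{u>t\}$. The signal $g=\min\{1,5(u-t)_+\}$ is supported in $S$ and equals $1_S$ outside $Z$. By (F1) it has the stated properties.

**Conductance.** Let $\bar u$ be $u$ clipped to $[0.4,0.5]$. Then

$$\int_{0.4}^{0.5}\mathcal E(1_{\{u>s\}})\,ds=\sum_{\{x,y\}}w_{xy}|\bar u_x-\bar u_y| .$$

Edges touching $Z$ have total weight at most $|Z|$. By Cauchy–Schwarz, they contribute at most $\sqrt{|Z|\mathcal E(u)}=O(\lambda_k|W|/\sqrt b)$.

Any other contributing edge has $|u_x-u_y|\ge0.4$, so that $|\bar u_x-\bar u_y|\le(u_x-u_y)^2$. These edges contribute at most $\mathcal E(u)$. As $b\le2$, we obtain $\phi(S)=O(\lambda_k/\sqrt b)$.

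**Internal gap.** Let $\mathcal E^S$ and $\Delta^S$ be the energy and Laplacian of the induced subgraph, and put $H=\{u>2/3\}\subseteq S$. On any graph, expanding each edge term gives

$$\mathcal E(v\psi)=\sum_{\{x,y\}}w_{xy}v_xv_y(\psi_x-\psi_y)^2+\langle\psi^2v,\Delta v\rangle. \tag{8}$$

First take $v=(u-t)_+$. Then $0\le v\le1$ everywhere and $v\ge1/6$ on $H$. On $S$ we have $\Delta v\le\Delta u\le1/h$ by (3). Let $\psi$ be a signal on $S$ satisfying the single linear condition $\langle v\psi,1_W\rangle=0$. By (7) and (8),

$$\frac b{72}\|\psi\|_H^2\le\mathcal E(v\psi)\le\mathcal E^S(\psi)+\frac1h\|\psi\|_S^2 .$$

Since $hb=1/\eta$, this reads

$$\|\psi\|_H^2\le72\eta\big(h\mathcal E^S(\psi)+\|\psi\|_S^2\big). \tag{9}$$

Next take $z=2-u$, which lies in $[0.9,1.6]$ on $S$. Edges leaving $S$ lead to smaller values of $u$, so $\Delta^Su\le\Delta u$ on $S$. By (3),

$$h\Delta^Sz\ge u-\chi(u)-0.1 .$$

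The right side is at least $0.3$ on $S\setminus H$ and at least $-0.5$ on $H$. Applying (8) in the induced subgraph to $z$ and $\psi/z$ gives

$$h\mathcal E^S(\psi)\ge\langle\psi^2,h\Delta^Sz/z\rangle\ge\tfrac16\|\psi\|^2_{S\setminus H}-\|\psi\|_H^2 .$$

Hence $\|\psi\|_S^2\le6h\mathcal E^S(\psi)+7\|\psi\|_H^2$. Inserting (9), with $504\eta\le1/2$, yields $\|\psi\|_S^2\le13h\mathcal E^S(\psi)$. This holds on a subspace of codimension at most one, so $\mathrm{gap}(S)\ge1/(13h)$. ∎

## Appendix F. Proof of Theorem 3

Let $b$ satisfy (2). Take disjoint compatible sets $\Omega_1,\dots,\Omega_k$ containing one core each, for instance the cores themselves. Lemma 7 gives disjoint sets $S_i$ and signals $g_i$. Since $\varepsilon$ is small, $\|g_i\|^2\ge|S_i|/2$, and therefore $\mathrm{esc}(S_i)=O(\lambda_k)$.

For $f=\sum c_i1_{S_i}$ put $g=\sum c_ig_i$. Disjointness gives $\|f-g\|^2=O(\varepsilon\|f\|^2)$. By (F2) and (F3), also $\|g-\Pi g\|^2=O(\varepsilon\|f\|^2)$. Now (F4) gives

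$$\|\Pi-M_{\mathcal S}\|^2=O(\varepsilon).$$

Applying this to the constant signal gives $|R|=O(\varepsilon|V|)$.

For an arbitrary $f$,

$$\|f\|_R\le\|f-M_{\mathcal S}f\|\le\sqrt{\mathcal E(f)/b}+\tfrac12\|f\| .$$

Squaring and rearranging gives (1) with $\beta=b/4$, and hence with $\beta=\eta b/13$.

Finally, fix $\eta$ and take $b=\lambda_{k+1}$. After enlarging $C$, the same conclusions hold for every $b\in[\lambda_{k+1}/4,\lambda_{k+1}]$. ∎

## Appendix G. Proof of Theorem 8 and Corollary 9

If $\lambda_k=0$, the graph has exactly $k$ components, and we output them. Otherwise $\lambda_k\ge n^{-O(1)}$, by the assumption on the weights. We first analyze Steps 1–3 for $b$ satisfying (2), with exact filters.

**Cores are never split.** Fix a core $W$. Call it *settled* if $X\cap W$ or $W\setminus X$ has volume at most $|W|/1000$.

Put $p=|X\cap W|/|W|$. By Lemma 6(a), both $\|P1_{X\cap W}-p\|_W$ and $\|1-P1_W\|_W$ are $o(\sqrt{|W|})$. Since $0\le P1_{X\setminus W}\le1-P1_W$, we get

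$$\|P1_X-p\|_W=o(\sqrt{|W|}).$$

The threshold $t$ falls between $p$ and $(P1_X)_x$ with probability at most $5|(P1_X)_x-p|$. The expected volume of such $x\in W$ is therefore $o(|W|)$. So, whatever $X$ is, one update settles $W$ with probability at least $1/2$.

Suppose now that $W$ is settled, with small side $D$. Let $D'$ be the same side after an update. Since $P1_W>2/3$ on $W$ and $t\in[0.4,0.6]$, every $x\in D'$ has $(P1_D)_x\ge1/15$. This remains at least $1/20$ if the filter is computed with pointwise error at most $1/60$. Thus

$$|D'|\le400\|P1_D\|^2\le400\big(1000^{-1/2}+o(1)\big)^2|D|\le|D|/2 .$$

The small side therefore becomes empty within $O(\log n)$ updates, and stays empty. By a union bound, all parts remain compatible throughout Step 1, except with probability at most $n^{-10}$.

**Cores are separated.** Consider a compatible part $\Omega$ containing $r\ge2$ cores. The variables $\xi_i=\langle g,1_{W_i}\rangle/\sqrt{|W_i|}$ are independent standard Gaussians. On $W_i$,

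$$\Pi_\Omega g=\xi_i/\sqrt{|W_i|}+e .$$

By Lemma 6(b), $e$ is the image of $g$ under an operator of rank at most $2r$ and norm at most some $\delta=o(1)$. Hence $\mathbb E\|e\|^2\le2r\delta^2$.

Call $W_i$ *faithful* if the initial set $X$ settles it with the majority prescribed by the sign of $\xi_i$. An unfaithful core has $\|e\|_{W_i}^2\ge\xi_i^2/1000$. So either $|\xi_i|\le\sqrt\delta$ or $\|e\|_{W_i}^2\ge\delta/1000$. The expected number of unfaithful cores is at most $(\sqrt\delta+2000\delta)r\le r/8$.

Two faithful cores with opposite signs end on different sides of $X$. The expected number of ordered pairs in $\Omega$ left together is therefore at most

$$\tfrac12r(r-1)+2(r-1)\tfrac r8=\tfrac34r(r-1).$$

Summing over parts and iterating, every part contains at most one core after $N$ rounds, except with probability $O(n^{-10})$.

**Extraction.** On a part without a core, $y=0$. On a part with a core $W$, we have $y=\langle\psi,1\rangle\psi$, where $\psi\ge0$ is the first unit eigenvector of $\Delta_\Omega$. By Lemma 6(b), $\|\psi-1_W/\sqrt{|W|}\|=o(1)$. In particular $\|y\|_\Omega\ge1/2$.

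The superlevel set $\{\psi>1/(2\sqrt{|W|})\}$ differs from $W$ by volume $o(|W|)$. The maximizing set $A$ thus has $\langle\psi,1_A\rangle/\sqrt{|A|}=1-o(1)$, which implies $|A\triangle W|=o(|W|)$. Step 3 runs the iteration of Lemma 7(a) in all parts at once. Lemma 7(b) and Appendix F then apply to its output.

**Precision and cost.** The matrices $\mathrm{diag}(\mu)P^{-1}$ and $\mathrm{diag}(\mu)P_{\mathcal P}^{-1}$ are symmetric and diagonally dominant, with $O(n+|E|)$ nonzeros. For any constant $c$, such systems can be solved to relative error $n^{-c}$ in time $(n+|E|)\log^{O(1)}n$, with failure probability $n^{-c}$ [18]. All relevant norms are equivalent up to powers of $n$.

For a compatible partition, the eigenvalues of $P_{\mathcal P}$ are within $o(1)$ of $\{0,1\}$. We compute $\Pi_{\mathcal P}$ to error $n^{-c}$ by applying to $P_{\mathcal P}$ the polynomial $\sum_{j>d/2}\binom djp^j(1-p)^{d-j}$, with $d=O(\log n)$.

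For large $c$, these errors are absorbed in the $o(1)$ terms and margins above. The iteration in Step 3 is a contraction that maps the ball of Appendix C into a smaller ball. Its computed output is therefore within any desired inverse power of $n$ of the exact limit. Since $h\le n^{O(1)}$, $\lambda_k\ge n^{-O(1)}$ and $|W|\ge1$, this output satisfies (3). One run uses $O(\log^2n)$ solves, together with sorting.

**Choosing the zoom.** Run the algorithm for each of the $O(\log n)$ powers of two $b\in[n^{-O(1)},2]$. When the output $\mathcal S$ has $k$ sets, use the power method to estimate, within $0.05$, the norm

$$\big\|(I-M_{\mathcal S})(I+\Delta/b)^{-1}(I-M_{\mathcal S})\big\| .$$

Accept $b$ if the estimate is at most $0.6$.

By the min-max principle the norm is at least $1/(1+\lambda_{k+1}/b)$, so acceptance implies $b\le2\lambda_{k+1}$. For the value $b\in(\lambda_{k+1}/2,\lambda_{k+1}]$ we have $(I+\Delta/b)^{-1}\preceq(I+\Pi)/2$. The norm is then at most $1/2+O(\varepsilon)$, so this value is accepted.

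Half of the largest accepted value therefore lies in $(\lambda_{k+1}/4,\lambda_{k+1}]$, and we return the output for that value. The total failure probability is at most $1/n$. This proves Theorem 8.

**Recovery.** In Corollary 9, (F2)–(F4) give $\lambda_k\le2\rho$ and $\|\Pi-M_{\mathcal T}\|^2\le2\rho/\lambda_{k+1}$. So Theorem 8 applies, and $\|M_{\mathcal S}-M_{\mathcal T}\|^2=O(\rho/\lambda_{k+1})$. Conclude with Proposition 2(b). ∎

## Appendix H. Proof of Theorem 10

Assume $\lambda_k>0$, since otherwise the components suffice. As in [7, 9], let $F_x\in\mathbb R^k$ list the values at $x$ of the first $k$ orthonormal eigenvectors. It is nonzero because constants lie in the range of $\Pi$. Put

$$r_x=|F_x|,\qquad e_x=F_x/r_x,\qquad c_{xz}=e_x\cdot e_z,\qquad \nu_x=\mu_xr_x^2 .$$

Orthonormality gives $\sum_z\nu_z=k$ and $\sum_z\nu_z(e_z\cdot v)^2=|v|^2$ for all $v$. Energies and squared norms of vector-valued signals are summed over coordinates, so $\mathcal E(F)\le k\lambda_k$.

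**The gap forces large correlations.** Let $G_x=r_x\,e_x\otimes e_x$. Since $1-c^2\le2(1-c)$,

$$|G_x-G_y|^2=(r_x-r_y)^2+2r_xr_y(1-c_{xy}^2)\le2|F_x-F_y|^2 .$$

Thus $\mathcal E(G)\le2k\lambda_k$, while $\|G\|^2=k$. By (F3),

$$\sum_{x,z}\nu_x\nu_zc_{xz}^3=\|\Pi G\|^2\ge\sigma k .$$

As $\sum_{x,z}\nu_x\nu_zc_{xz}^2=k$, Cauchy–Schwarz yields

$$\sum_{x,z}\nu_x\nu_z(c_{xz})_+^4\ge\sigma^2k. \tag{10}$$

**Localized signals.** Define $u_z(x)=r_x(c_{xz})_+^2$, so that $\|u_z\|\le1$. Consider the map $v\mapsto\big((e_z\cdot v)_+^2/|v|\big)_z$ from $\mathbb R^k$ to $\ell^2(\nu)$, extended by continuity at zero. With $\hat v=v/|v|$, its derivative in a direction $d$ has entries

$$2(e_z\cdot\hat v)_+(e_z\cdot d)-(e_z\cdot\hat v)_+^2(\hat v\cdot d).$$

This vector has norm at most $3|d|$. Hence $\sum_z\nu_z\mathcal E(u_z)\le9k\lambda_k$.

**Disjoint supports.** Draw $m=\lceil\sigma^2k/8\rceil$ vertices $z_j$ independently from $\nu/k$. Put

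$$g_j=\Big(u_{z_j}-\max_{l\ne j}u_{z_l}\Big)_+,$$

where an empty maximum is zero. The supports are disjoint. At each vertex, $(g_j)_j$ is a continuous piecewise linear function of $(u_{z_j})_j$ with Lipschitz constant at most $\sqrt2$. Therefore $\mathbb E\sum_j\mathcal E(g_j)\le18m\lambda_k$.

Fix $x$ and $j$, and let $\theta=\sigma^2/4$. Since $\mathbb E\,c_{xz_l}^2=1/k$, the event that $c_{xz_l}^2\le\theta$ for all $l\ne j$ has probability at least $1-(m-1)/(k\theta)\ge1/2$. It is independent of $z_j$, and on it

$$g_j(x)^2\ge r_x^2\big((c_{xz_j})_+^2-\theta\big)_+^2 .$$

Using $(s-\theta)_+^2\ge s^2-2\theta s$ for $s\ge0$, together with (10), we obtain $\mathbb E\|g_j\|^2\ge\frac12(\sigma^2-2\theta)=\sigma^2/4$.

With $\Lambda=144\lambda_k/\sigma^2$, it follows that

$$\mathbb E\sum_j\big(\|g_j\|^2-\mathcal E(g_j)/\Lambda\big)\ge m\sigma^2/8\ge\sigma^4k/64 .$$

Each summand is at most $1$, so for some outcome at least $\sigma^4k/64$ summands are positive. The corresponding supports have escape rate at most $\Lambda$, and (F6) gives the conductance bound. ∎
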